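# Polynomial iteration bounds for Wentges' stabilized column generation with independently perturbed column costs

Claude

*Autonomous unpublished manuscript*

**Abstract** Pessoa, Uchoa, Poggi de Aragão and Rodrigues proved that Wentges' dual stabilization makes only polynomially many misprices. Their result does not bound the iterations that add a column. This paper bounds all iterations, assuming a bounded dual domain, exact pricing and no removal of columns. For every instance, the bound depends on how many columns can be nearly optimal in one pricing problem. It is polynomial with high probability when the column costs receive independent perturbations (for example exponential, Laplace or Gumbel) and the stabilization parameter is suitably small or follows a simple doubling rule. For Laplace perturbations, we also determine the order of the exponential growth that a larger constant parameter can cause. Finally, we show that the pricing procedure can generate the perturbations itself. This gives a pseudo-polynomial guarantee, for any prescribed additive error, on the arc-time-indexed master problem of every parallel machine scheduling instance.

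**Mathematics Subject Classification** 90C05 · 90C10 · 90B35

## 1 Introduction

Consider $n$ jobs with positive integral processing times, to be run without preemption on $m$ identical machines within a time horizon $T$. Completing job $j$ at time $C_j$ costs $f_j(C_j)$, and the total cost is to be minimized. Pessoa et al. [14] attacked this problem by branch-cut-and-price over an arc-time-indexed formulation. Their lower bound comes from a Dantzig-Wolfe Master (DWM) with $n+1$ rows and one column for each path in an acyclic network.

They stabilize the column generation by the procedure of Wentges [18]. The pricing is performed at a convex combination of the current dual solution, with weight $\alpha$, and the best dual vector found so far. An iteration may then fail to produce a column of negative reduced cost, which is called a *misprice*. The convergence result of [14], its Lemma 2, states that every misprice multiplies the gap between the bounds by at most $1-\alpha$. Hence a gap of $R$ is brought below $\varepsilon$ with at most $1+\ln(R/\varepsilon)/\alpha$ misprices. The other iterations are limited only by the number of columns, which is exponential.

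Ben-Ameur and Neto [4] studied the corresponding cutting plane strategy, called in-out separation. Pessoa, Sadykov, Uchoa and Vanderbeck [13] connected the two methods, extended the convergence properties to other smoothing rules and introduced self-adjusting parameters. More recently, Wang and Khir [17] gave conditions that prevent a misprice or ensure finite termination, while Berden et al. [5] smoothed towards predicted duals, with a fallback that preserves correctness. We know of no published polynomial bound on the total number of iterations of Wentges' procedure. Such bounds exist for methods that choose their dual vectors in other ways, like Vaidya's algorithm [16] or gradient methods on an entropic dual (see Ataei [1]). We do not claim to improve on the complexity of those methods.

This paper extends the count in [14] from the misprices to all iterations. Let $R$ bound the variation of the Lagrangean cost of a column over the dual domain. Pricing is exact, and columns are never removed. The results are the following:

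- On every instance, the total number of iterations is bounded in terms of the largest number of columns that are nearly optimal in one pricing problem (Theorem 1).
- Suppose that the column costs receive independent perturbations of scale $\sigma\le R$, satisfying the tail condition (6) below, and let $\phi=R/\sigma$. Fix a failure probability. For any constant $\alpha$ below a threshold of order $1/(n\phi\ln(1+\phi))$, the unmodified procedure performs at most $(1+2\ln(R/\varepsilon))/\alpha$ iterations **in total**. This is about twice the bound on the misprices alone. A doubling rule, which knows neither $\sigma$ nor $R$, needs $O(n\phi\ln(1+\phi)(1+\ln(R/\varepsilon)))$ iterations. Neither bound depends on the number of columns or on how degeneracy is resolved (Theorem 2).
- For Laplace perturbations and any constant $\alpha$, the count is at most $e^{O(\alpha\phi)}/\alpha$ times a polynomial, provided that the LP solver does not see the costs of ungenerated columns (Theorem 3). Some degenerate instances have runs with $e^{\Omega(\alpha\phi)}$ iterations (Proposition 1).
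- Independent perturbations of all paths can be simulated by dynamic programming. For every scheduling instance, the resulting randomized algorithm solves the DWM, with artificial variables of a given cost, to additive error $\varepsilon$ in $\tilde O(nTR/\varepsilon)$ iterations (Theorem 4).

The random model follows the smoothed analysis of Spielman and Teng [15], except that the constraint matrix is left intact. Kelner and Spielman [7] and Bach et al. [2] analyzed simplex methods under right-hand side perturbations, which are the dual counterpart of those used here.

## 2 Formulation and dual stabilization

In the acyclic network $G=(V,A)$ of [14], a source-destination path is a sequence of jobs and unit idle periods filling the horizon of one machine. Jobs may repeat, and each arc carries the cost of the job that it starts. There are $O(n^2T)$ arcs, out-degrees are at most $n+1$, and paths have $O(T)$ arcs.

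Let $P\neq\emptyset$ be the set of paths, and let $a_p\in\mathbb Z^n$ count the occurrences of each job in path $p$. Let $c_p$ be $m$ times the cost of $p$, and put $g_p=\mathbf 1-ma_p$. After dividing the path variables by $m$ and adding artificial variables of cost $U>0$, the DWM reads:

$$\text{Minimize}\quad \sum_{p\in P}c_p\lambda_p+U\sum_{j=1}^n(\mu_j^++\mu_j^-)\tag{1a}$$

$$\text{S.t.}\quad \sum_{p\in P}g_p\lambda_p=\mu^+-\mu^-,\qquad \sum_{p\in P}\lambda_p=1,\qquad \lambda,\mu^+,\mu^-\ge0.\tag{1b}$$

Its value is a lower bound for the scheduling problem. It equals the arc-time-indexed bound as soon as $\Pi=[-U,U]^n$ contains optimal multipliers for the job constraints.

Define
$$h_p(\pi)=c_p+g_p\cdot\pi,\qquad L(\pi)=\min_{p\in P}h_p(\pi).$$
Pricing at $\pi$ returns the Lagrangean bound $L(\pi)$ and a column attaining it. By duality, the DWM restricted to a nonempty set $S\subseteq P$ has value
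$$Z(S)=\max_{\pi\in\Pi}\ \min_{p\in S}h_p(\pi).\tag{2}$$
At a maximizer $\pi$, column $p$ has reduced cost $h_p(\pi)-Z(S)$.

The network is not needed until Sect. 4. Unless stated otherwise, the $h_p$ may be any finite family of affine functions and $\Pi\subset\mathbb R^n$ any polytope containing $0$. In particular, the master may contain additional cuts, with $n$ counting all the dualized rows.

We use the seminorm $\|x\|=\max_{p\in P}|g_p\cdot x|$. Let $R>0$ satisfy $\|\pi-\pi'\|\le R$ for all $\pi,\pi'\in\Pi$. This number does not depend on the costs. Throughout, $0<\varepsilon\le R$ and
$$\ell=\ln(R/\varepsilon).$$

**Algorithm 1** Stabilized column generation

Input: $\varepsilon$, a possibly empty set $S_0\subseteq P$, and a rule giving weights $\alpha_k\in(0,1]$.

- Set $z_1=y_0=0$. Price at $y_0$, obtaining $s_0$, and set $S_1=S_0\cup\{s_0\}$.
- For $k=1,2,\dots$
  - Compute $Z_k=Z(S_k)$ and a maximizer $\pi_k$ in (2).
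  - Price at $y_k=\alpha_k\pi_k+(1-\alpha_k)z_k$, obtaining $s_k$.
  - Set $z_{k+1}=y_k$ if $L(y_k)>L(z_k)$, and $z_{k+1}=z_k$ otherwise.
  - Set $S_{k+1}=S_k\cup\{s_k\}$ if $h_{s_k}(\pi_k)<Z_k$, and $S_{k+1}=S_k$ otherwise.
  - Stop if $Z_k-L(z_{k+1})<\varepsilon$.

The vector $z_k$ is the *center*. An iteration is *productive* if it adds a column, and is a misprice otherwise. With $\alpha_k=\alpha$ for all $k$, this is the algorithm analyzed in [14]. We recall the result obtained there, with a short proof.

**Lemma 1** (Pessoa et al. [14]) *If iteration $k$ is a misprice, then $L(y_k)\ge L(z_k)+\alpha_k(Z_k-L(z_k))$.*

*Proof* We have $L(y_k)=\alpha_kh_{s_k}(\pi_k)+(1-\alpha_k)h_{s_k}(z_k)\ge\alpha_kZ_k+(1-\alpha_k)L(z_k)$. □

Say that a run *survives $M$ iterations* if its first $M$ stopping tests fail. The values $Z_k$ never increase and the values $L(z_k)$ never decrease. Also $Z_1\le h_{s_0}(\pi_1)\le L(0)+R$. For a run surviving $M$ iterations, Lemma 1 therefore gives $\varepsilon\le R\prod(1-\alpha_k)$, where the product is over the misprices $k\le M$. Hence
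$$\sum_{k\le M,\ k\text{ a misprice}}\alpha_k\le\ell.\tag{3}$$

Besides constant weights, we consider the following *doubling rule*, a self-adjusting scheme in the spirit of [13]:
$$\alpha_1=1,\qquad \alpha_{k+1}=\begin{cases}\alpha_k/2,&\text{if iteration }k\text{ is productive};\\ 2\alpha_k,&\text{if it is a misprice.}\end{cases}\tag{4}$$
By Lemma 1, a misprice with $\alpha_k=1$ stops the algorithm. So no weight used exceeds 1.

## 3 Bounding all the iterations

Inequality (3) limits the distance that the center can travel during the misprices. New columns can keep appearing only if the center travels, or if many columns are nearly tied close to it. This section turns that observation into a bound.

### 3.1 Nearly optimal columns

Let $r_p(\pi)=h_p(\pi)-L(\pi)\ge0$. Each $h_p$ is 1-Lipschitz in the seminorm, and so is $L$. Thus $r_p$ is 2-Lipschitz. For $\delta>0$, define
$$K(\delta)=\max_{\pi\in\Pi}\ |\{p\in P: r_p(\pi)\le\delta\}|.$$

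**Lemma 2** *For any weights and any $\delta>0$, the number $Q$ of productive iterations among the first $M$ satisfies*
$$Q\le (K(\delta)+1)\Big(1+\frac{2R}{\delta}\sum_{k=1}^M\alpha_k\Big).\tag{5}$$

*Proof* Put $\tau_k=\alpha_1+\dots+\alpha_k$ and group the iterations by the value of $\lfloor 2R\tau_k/\delta\rfloor$. There are at most $1+2R\tau_M/\delta$ groups.

Let $i$ be the first iteration of a group, and let $k>i$ be in the same group. For every $j$, both $\|y_j-z_j\|$ and $\|z_{j+1}-z_j\|$ are at most $\alpha_jR$. Therefore
$$\|y_k-z_{i+1}\|\le R(\tau_k-\tau_i)\le\delta/2.$$
Since $r_{s_k}(y_k)=0$, we get $r_{s_k}(z_{i+1})\le\delta$. Different productive iterations add different columns, so the group has at most $K(\delta)$ productive iterations other than $i$. □

The sum in (5) includes the productive iterations, which (3) does not control. Both rules for the weights allow that part to be absorbed.

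**Theorem 1** *Let $0<\delta\le R$, $\rho=R/\delta$ and $\kappa\ge K(\delta)+1$. For any choice of optimal solutions in the restricted DWM and in the pricing:*

*(a) With a constant weight $\alpha\le1/(4\kappa\rho)$, Algorithm 1 stops within $(1+2\ell)/\alpha$ iterations.*

*(b) With rule (4), Algorithm 1 stops within $12\kappa\rho(1+\ell)$ iterations.*

*Proof* Suppose that the run survives $M$ iterations, of which $Q$ are productive. It suffices to show that $M+1$ is at most the stated bound.

(a) By (3), $\tau_M\le\alpha Q+\ell$. Lemma 2 gives
$$Q\le\kappa+2\kappa\rho\alpha Q+2\kappa\rho\ell\le\kappa+Q/2+2\kappa\rho\ell.$$
Hence $Q\le2\kappa+4\kappa\rho\ell\le(1/2+\ell)/\alpha$. There are at most $\ell/\alpha$ misprices, and $1\le1/(2\alpha)$. Adding these three estimates gives $M+1\le(1+2\ell)/\alpha$.

(b) Since $\alpha_{M+1}=2^{(M-Q)-Q}\le1$, we have $M\le2Q$. Summing the differences $\alpha_{k+1}-\alpha_k$ over $k\le M$ gives
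$$0<\alpha_{M+1}=1+\sum_{k\text{ a misprice}}\alpha_k-\frac12\sum_{k\text{ productive}}\alpha_k.$$
By (3), the last sum is at most $2+2\ell$, so $\tau_M\le2+3\ell$. Lemma 2 now gives $Q\le\kappa\rho(5+6\ell)$. Thus $M+1\le2Q+1\le12\kappa\rho(1+\ell)$. □

Rule (4) does not involve $\delta$, so (b) holds with the best $\delta$ for each instance.

### 3.2 Perturbed costs

Let $c_p=\hat c_p-\xi_p$, where the $\hat c_p$ are arbitrary, and write $\hat h_p(\pi)=\hat c_p+g_p\cdot\pi$. The $\xi_p$ are independent random variables with densities. We assume that, for some $0<\sigma\le R$,
$$\Pr(\xi_p>t+x)\ge e^{-x/\sigma}\Pr(\xi_p>t)\qquad(p\in P,\ t\in\mathbb R,\ x\ge0).\tag{6}$$
This says that the hazard rates are at most $1/\sigma$. It holds for the exponential, Laplace, logistic and Gumbel distributions of scale $\sigma$. Put
$$\phi=R/\sigma,\qquad \nu=n\ln(1+4\phi).$$

The dual vectors visited by the algorithm depend on the perturbations, so we need an estimate that holds on all of $\Pi$ at once. For a single vector, the argument below is the one used for exponential shifts by Miller et al. [10].

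**Lemma 3** *Under (6), for every $\delta>0$ and every integer $k\ge0$,*
$$\Pr(K(\delta)>k)\le\exp\big(\nu-k\,e^{-1-\delta/\sigma}\big).$$

*Proof* We may assume $1\le k<|P|$. Let $\delta'=\delta+\sigma$, fix $\pi\in\Pi$, and put $X_p=-h_p(\pi)$. These variables are independent, are almost surely distinct, and satisfy (6).

For a set $I$ of $k$ columns, let $t_I=\max_{p\notin I}X_p$. Conditioning on the variables outside $I$ and applying (6) to each variable inside $I$ gives
$$\Pr(t_I<X_p\le t_I+\delta'\ \ \forall p\in I)\le(1-e^{-\delta'/\sigma})^k\,\Pr(t_I<X_p\ \ \forall p\in I).$$
The events on the right are disjoint for different $I$. If more than $k$ columns have $r_p(\pi)\le\delta'$, the event on the left holds for the set of the $k$ largest variables. Summing over $I$, we obtain
$$\Pr\big(|\{p:r_p(\pi)\le\delta'\}|>k\big)\le\exp(-ke^{-\delta'/\sigma}).\tag{7}$$

Let $\mathcal N$ be a maximal subset of $\Pi$ with pairwise distances greater than $\sigma/2$. Work modulo the kernel of the seminorm, in dimension at most $n$. The balls of radius $\sigma/4$ around the points of $\mathcal N$ are disjoint and lie in a ball of radius $R+\sigma/4$. Comparing volumes gives $|\mathcal N|\le(1+4\phi)^n=e^\nu$.

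Every $\pi\in\Pi$ is within $\sigma/2$ of some $\pi'\in\mathcal N$, and then $r_p(\pi)\le\delta$ implies $r_p(\pi')\le\delta'$. A union bound over $\mathcal N$ in (7) completes the proof. □

The main result follows.

**Theorem 2** *Suppose that the perturbations are independent and satisfy (6). Let $0<\eta<1$ and $\kappa=9(\nu+\ln(1/\eta))$. With probability at least $1-\eta$, the following hold for all $\varepsilon\in(0,R]$ and all choices of optimal solutions in the restricted DWM and in the pricing:*

*(a) With any constant weight $\alpha\le1/(4\kappa\phi)$, Algorithm 1 stops within $(1+2\ell)/\alpha$ iterations.*

*(b) With rule (4), it stops within $12\kappa\phi(1+\ell)$ iterations.*

*Proof* Let $k=\lceil e^2(\nu+\ln(1/\eta))\rceil$. By Lemma 3, $K(\sigma)\le k$ with probability at least $1-\eta$. Since $\nu\ge\ln5$ and $(9-e^2)\ln5>2$, we have $k+1\le\kappa$. Apply Theorem 1 with $\delta=\sigma$. □

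Because the dependence on $\varepsilon$ is logarithmic, the perturbed DWM can be solved exactly. The proof uses an isolation argument of the kind found in Beier and Vöcking [3].

**Corollary 1** *In the setting of Theorem 2, let the DWM have the form (1), with integral vectors $g_p$ satisfying $\|g_p\|_1\le\Gamma$. Choose $\varepsilon$ so that*
$$\ell=\ln(\phi/\eta)+2(n+1)\ln\big((|P|+2n)(\Gamma+1)\big).$$
*With probability at least $1-2\eta$, the bounds of Theorem 2 hold and the last restricted DWM gives an optimal primal solution of the perturbed DWM.*

*Proof* System (1b) has at most $D=(|P|+2n)^{n+1}$ bases. By Hadamard's inequality, their determinants have absolute value at most $H=(\Gamma+1)^{n+1}$. The chosen tolerance is $\varepsilon=\eta\sigma/(DH)^2$.

The variables $\mu_j^+$ and $\mu_j^-$ are never both basic, so a basic feasible solution is determined by $\lambda$. Two distinct such solutions therefore differ by at least $H^{-2}$ in some $\lambda_p$. By (6), $\xi_p$ falls in a given interval of length $x$ with probability at most $x/\sigma$. Conditioning on the other perturbations, the two objective values differ by less than $\varepsilon$ with probability at most $2\varepsilon H^2/\sigma$.

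There are at most $D^2/2$ pairs, so with probability at least $1-\eta$ this happens for no pair. The last $Z_k$ is the value of a basic feasible solution and exceeds the optimum by less than $\varepsilon$. It is then optimal. □

Two remarks on Theorem 2:

- Perturbing the costs does not remove primal degeneracy, which was identified in [14] as a main obstacle to convergence. The theorem holds even if the optimal dual solutions are picked by an adversary who knows all the perturbations.
- Independent Gaussian perturbations with standard deviation $s\le R$ are covered, with failure probability $2\eta$. Let $x_0=\sqrt{2\ln(|P|/\eta)}$ and $\sigma=s/(1+x_0)$. The Gaussian hazard rate is at most $1/\sigma$ below $sx_0$. Replacing the tail above $sx_0$ by an exponential tail of scale $\sigma$ gives (6), and this alters some $\xi_p$ with probability at most $\eta$.

### 3.3 What happens with a larger constant weight?

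A small $\alpha$ is recommended in [14] on empirical grounds. We now show that the product $\alpha\phi$ governs an exponential factor in the iteration count.

For the upper bound, assume that the $\xi_p$ have log-Lipschitz densities $q_p$, as in Dadush and Huiberts [6]:
$$q_p(x)\le e^{|x-x'|/\sigma}q_p(x')\qquad(x,x'\in\mathbb R).\tag{8}$$
This holds for Laplace and logistic perturbations, and it implies (6) by integration. Call Algorithm 1 *non-anticipating* if $S_0$ is fixed, pricing ties are broken by a fixed order on $P$, and $\pi_k$ is a measurable function of the data of $S_0$ and of the pricing answers received so far.

**Theorem 3** *Suppose that the perturbations are independent and satisfy (8). Let Algorithm 1 be non-anticipating, with any constant weight $\alpha\in(0,1]$. Let $0<\eta<1$ and $\kappa=e^{3+2\alpha\phi}(\nu+2+\ln(2/\eta))$. With probability at least $1-\eta$, the number of iterations is at most*
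$$\frac{6\kappa\ell}{\alpha}+\frac{25\kappa^3\phi}{\eta}.$$

*Proof* Let $\delta=2\alpha R+2\sigma$, $K=K(\delta)$ and $\beta=e^{3+2\alpha\phi}$. Lemma 3 gives $\Pr(K>k)\le e^{\nu-k/\beta}$ for integers $k\ge0$. Hence
$$\Pr(K>\kappa)\le\eta/2,\qquad \mathbb EK\le1+\beta(\nu+1)\le\kappa.\tag{9}$$

The new difficulty is that the center may travel far through moves that barely improve $L$. Put $\theta=\sigma\eta/(11\kappa^2)$. Call iteration $k$ *marginal* if it is performed, $s_k\notin S_0\cup\{s_0,\dots,s_{k-1}\}$, and
$$L(z_k)<L(y_k)\le L(z_k)+\theta.$$
We claim that, for every $k$,
$$\Pr(k\text{ is marginal})\le\frac{e\theta}{\sigma}\,\mathbb EK\le\frac{\eta}{4\kappa}.\tag{10}$$

We may assume $|P|\ge2$. Fix $p\notin S_0$ and condition on all perturbations except $\xi_p$. Consider the run on $P\setminus\{p\}$, with Lagrangean function $L'$ and vectors $y'_j,z'_j$. It does not depend on $\xi_p$, and the true run agrees with it until $p$ is first returned. If it has no iteration $k$, then $k$ cannot be marginal with $s_k=p$. Otherwise, define
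$$u=\min_{0\le j<k}\big(\hat h_p(y'_j)-L'(y'_j)\big),\qquad t=\hat h_p(y'_k)-L'(z'_k),\qquad b=\min\{u,t\}.$$

If $k$ is marginal with $s_k=p$, then $\xi_p\le u$ and $0<t-\xi_p\le\theta$. This requires $b\ge t-\theta$ and $\xi_p\in[b-\theta,b]$.

Suppose now that $b\ge t-\theta$ and $\xi_p\in(b-\sigma,b)$. Since $\xi_p<u$, the two runs agree up to the choice of $y_k$, and $L(z_k)=L'(z'_k)$. Moreover,
$$r_p(z_k)\le\alpha R+h_p(y_k)-L(z_k)=\alpha R+t-\xi_p\le\alpha R+\theta+\sigma\le\delta.$$

By (8), the probability of $[b-\theta,b]$ is at most $e\theta/\sigma$ times that of $(b-\sigma,b)$. Removing the conditioning, we obtain
$$\Pr(k\text{ is marginal},\ s_k=p)\le\frac{e\theta}{\sigma}\Pr(k\text{ is performed},\ r_p(z_k)\le\delta).$$
Summing over $p$ proves (10).

Let $M=\lfloor6\kappa\ell/\alpha+24\kappa^3\phi/\eta\rfloor+1$. By (9), (10) and Markov's inequality, with probability at least $1-\eta$ we have $K\le\kappa$ and at most $M/(2\kappa)$ marginal iterations among the first $M$. Suppose that this holds and that the run survives $M$ iterations. Each of these iterations that changes the center is of one of the following kinds:

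1. It is a misprice. By (3), there are at most $\ell/\alpha$ of these.
2. It adds a column that was returned before. That column was first returned in a misprice and is added only once, so there are at most $\ell/\alpha$ of these.
3. It improves $L$ by more than $\theta$. Since $L$ varies by at most $R$ on $\Pi$, there are at most $R/\theta=11\kappa^2\phi/\eta$ of these.
4. It is marginal.

Every iteration has $r_{s_k}(z_k)\le2\alpha R\le\delta$, so at most $\kappa$ productive iterations start from the same center. Therefore
$$M\le\frac\ell\alpha+\kappa\Big(1+\frac{2\ell}\alpha+\frac{11\kappa^2\phi}\eta+\frac M{2\kappa}\Big).$$
This implies $M\le6\kappa\ell/\alpha+24\kappa^3\phi/\eta$, a contradiction. So the run stops within $M$ iterations, which gives the stated bound. □

The exponential dependence on $\alpha\phi$ cannot be avoided. The following construction adapts the classical bad example for Kelley's method [11, Sect. 3.3]. It is a general DWM rather than a scheduling instance, and it exploits the choice among degenerate dual optima.

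**Proposition 1** *Let $\phi\ge1$, $\alpha\in(0,1]$, and let $N\ge2$ be an integer. There is a DWM of the form (1), with $n=1+\lceil32\ln N\rceil$ and $R=3$, having the following property. Under independent Laplace perturbations of scale $R/\phi$, a non-anticipating run with constant weight $\alpha$ and $\varepsilon\le R/24$ takes at least $N$ iterations with probability at least $1-(N+1)e^{-\alpha\phi/48}$.*

*Proof* Put $d=n-1$. For any $v\in\{-1,1\}^d$, Hoeffding's inequality shows that at most a fraction $e^{-d/32}\le1/N$ of the sign vectors $v'$ have $v\cdot v'>d/4$. So a set $C$ of $N$ sign vectors with pairwise products at most $d/4$ can be chosen greedily.

Take $U=1$, write $\pi=(x,w)\in[-1,1]^d\times[-1,1]$, and let $P=\{0\}\cup C$ and $S_0=\{0\}$. Define
$$\hat h_0(x,w)=\frac w8,\qquad \hat h_v(x,w)=\frac w2-\frac{v\cdot x}{d}\quad(v\in C).$$
The diameter of $\Pi$ in the seminorm is 3. With the stated probability, $|\xi_p|\le\alpha/16$ for all $p$, and we assume this.

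Suppose that $z_k=0$ and that some $v\in C$ is not in $S_k$. For $v'\in C\setminus\{v\}$ we have $h_{v'}(v,1)\ge3/16\ge h_0(v,1)$. Since $(v,1)$ maximizes $h_0$, it is optimal in (2), and $Z_k=1/8-\xi_0$. Choose $\pi_k=(v,1)$ for the first such $v$.

At $y_k=\alpha(v,1)$ we have $h_v(y_k)\le-7\alpha/16$, while all the other functions are positive. Thus $s_k=v$. Since $L(0)\ge-\alpha/16$, the center stays at 0. The stopping test fails because
$$Z_k-L(0)\ge Z_k-h_0(0)=1/8\ge\varepsilon.$$
At least $N-1$ elements of $C$ are missing from $S_1$, and each iteration adds at most one. So the run survives $N-1$ iterations. □

For large $\alpha\phi$, take $N=\lfloor e^{\alpha\phi/96}\rfloor$. This gives $e^{\Omega(\alpha\phi)}$ iterations in dimension $O(\alpha\phi)$, with probability at least $1-2e^{-\alpha\phi/96}$. The exponent in Theorem 3 is thus of the correct order.

## 4 Perturbed pricing over the arc-time-indexed network

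The costs of the paths in $G$ are not independent, even when the arc costs are random. To apply Theorem 2 to scheduling, we let $\hat c_p$ be the true costs and let the pricing procedure supply independent Gumbel perturbations, with distribution function
$$F(x)=\exp(-e^{-x/\sigma}).$$
They cannot all be drawn in advance, and they must remain consistent from one call to the next. We use the Poisson process representation of Gumbel variables developed by Maddison et al. [8,9]. Conditioning such variables on an observed optimum also appears in Oberst and Sontag [12]. Operations on real numbers, including exponentials, logarithms and uniform random draws, are counted at unit cost.

Up to a term that does not depend on $p$, the value $\hat h_p(\pi)$ is a sum of arc weights $w_a(\pi)$ along $p$. Consider the backward recursion
$$B(i)=\begin{cases}1,&\text{if node } i\text{ is the destination};\\ \sum_{a=(i,i')\in A}e^{-w_a(\pi)/\sigma}B(i'),&\text{otherwise.}\end{cases}$$
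It yields $W(\pi)=\sum_{p}e^{-\hat h_p(\pi)/\sigma}$ in $O(n^2T)$ operations. Now walk from the source, leaving each node $i$ by arc $a=(i,i')$ with probability $e^{-w_a(\pi)/\sigma}B(i')/B(i)$. This draws path $p$ with probability $e^{-\hat h_p(\pi)/\sigma}/W(\pi)$, in $O(nT)$ operations.

Take $S_0=\emptyset$. Suppose that the calls at $y_0,\dots,y_{k-1}$ returned the values $L_0,\dots,L_{k-1}$. For any path $p$, define
$$u_p=\min_{0\le j<k}\big(\hat h_p(y_j)-L_j\big),$$
with $u_p=\infty$ when $k=0$. A path that was already returned has $\xi_p=u_p$.

**Algorithm 2** Perturbed pricing at $y_k$

- Compute $W(y_k)$ and set $t=0$.
- Among the paths already returned, let $s$ minimize $h_s(y_k)$, with value $b$. If there is none, let $b=\infty$.
- Repeat
  - Increase $t$ by an independent exponential variable of mean 1, and set $\omega=\sigma\ln(t/W(y_k))$.
  - If $\omega\ge b$, return $s$ with value $b$.
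  - Draw a path $p$ with probability $e^{-\hat h_p(y_k)/\sigma}/W(y_k)$.
  - If $\hat h_p(y_k)-\omega<u_p$, return $p$ with value $\omega$ and record $\xi_p=\hat h_p(y_k)-\omega$.

**Lemma 4** *Suppose that each $y_k\in\Pi$ is a measurable function of the earlier answers. The answers of Algorithm 2 have the same joint law as those of exact pricing with independent Gumbel perturbations drawn once for all paths. Call $k$ contributes $O(n^2T+n\nu(T+k))$ to the expected number of operations.*

*Proof* First consider perturbations drawn in advance. Apart from ties of probability zero, a given sequence of answers occurs exactly when the returned paths have their recorded perturbations and every other path has $\xi_p<u_p$. Given those answers, the remaining $\xi_p$ are therefore independent, with distribution functions $F(x)/F(u_p)$ for $x<u_p$.

Next, imagine that the loop of Algorithm 2 continues forever, and record the points $(p,x)$ with $x=\hat h_p(y_k)-\omega$. The successive values of $t$ form a Poisson process of rate 1. By the marking theorem, the points of different paths form independent Poisson processes. The mean number of points of path $p$ above $x$ is
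$$\frac{e^{-\hat h_p(y_k)/\sigma}}{W(y_k)}\cdot W(y_k)\,e^{(\hat h_p(y_k)-x)/\sigma}=e^{-x/\sigma}.$$
So the highest point of $p$ below $u_p$ has distribution function
$$\exp\big(-e^{-x/\sigma}+e^{-u_p/\sigma}\big)=F(x)/F(u_p).$$
For a path not yet returned, this is the conditional law of $\xi_p$. A path already returned is never accepted in the last step, since $\omega<b\le\hat h_p(y_k)-u_p$ there. The loop examines the points in increasing order of $\omega$, so it returns the minimum of $h_p(y_k)$ with the correct conditional law. Induction on $k$ proves the first assertion.

Given the earlier answers, the returned value $L_k$ is determined by the points with $x<u_p$. The rejected points have $x\ge u_p$ and $\omega\le L_k$. The two parts of the process are independent, so the conditional mean number of rejections is at most $W(y_k)e^{L_k/\sigma}$. By the first assertion, the expected number of rejections is at most
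$$\mathbb E\max_{\pi\in\Pi}Y(\pi),\qquad\text{where } Y(\pi)=W(\pi)e^{L(\pi)/\sigma}.$$

For fixed $\pi$, we have $\Pr(L(\pi)>\omega)=\exp(-W(\pi)e^{\omega/\sigma})$, so $Y(\pi)$ is exponential with mean 1. The function $\ln Y$ is $(2/\sigma)$-Lipschitz. Using the set $\mathcal N$ from the proof of Lemma 3,
$$\mathbb E\max_\Pi Y\le e\,\mathbb E\max_{\mathcal N}Y\le e\int_0^\infty\min\{1,e^{\nu-x}\}\,dx=e(\nu+1).$$
Thus $O(\nu)$ paths are drawn on average. Each costs $O(nT)$ operations to draw and $O(nk)$ to test. Computing $W(y_k)$ and $b$ costs $O(n^2T+nk)$. □

A path contains at most $T$ jobs, so $\|g_p\|_1\le n+mT$ and we may take $R=2U(n+mT)$. A path is determined by what the machine does in each unit period, so $|P|\le(n+1)^T$.

**Theorem 4** *Consider the DWM (1) of any scheduling instance, with arbitrary finite arc costs and artificial cost $U$. Let $R=2U(n+mT)$, $0<\varepsilon\le R$ and $0<\eta<1$, and set*
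$$\Lambda=T\ln(n+1)+\ln(4/\eta),\qquad \sigma=\frac{\varepsilon}{4\Lambda},\qquad \phi=\frac{4\Lambda R}{\varepsilon}.$$
*Run Algorithm 1 with tolerance $\varepsilon/2$, rule (4), and Algorithm 2 as its pricing. With probability at least $1-\eta$, it stops within*
$$108\,\phi\,\big(n\ln(1+4\phi)+\ln(2/\eta)\big)\big(1+\ln(2R/\varepsilon)\big)$$
*iterations, and the unperturbed cost of its last primal solution exceeds the unperturbed Lagrangean bound at its last center by less than $\varepsilon$.*

*Proof* By Lemma 4 and Theorem 2(b), the iteration bound fails with probability at most $\eta/2$. For each path,
$$\Pr(|\xi_p|>\sigma\Lambda)\le e^{-\Lambda}+\exp(-e^{\Lambda})\le2e^{-\Lambda}.$$
So $|\xi_p|\le\varepsilon/4$ holds for all $p$ with probability at least $1-\eta/2$. In that case, removing the perturbations changes $L$ by at most $\varepsilon/4$. Since $\sum_p\lambda_p=1$, it also changes the cost of any primal solution by at most $\varepsilon/4$. The perturbed gap at termination is below $\varepsilon/2$, so the unperturbed gap is below $\varepsilon$. □

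For fixed $\eta$, the bound is $O(nTR/\varepsilon)$ up to logarithmic factors. By Theorem 2(a), a suitable constant weight gives the same order. The outcome can always be certified: one ordinary pricing call at the last center gives a valid lower bound for the scheduling problem, whatever perturbations were drawn.

## 5 Conclusions

The misprice inequality of [14] also limits how far the stability center can travel. When few columns are nearly tied, this bounds the whole run of Wentges' procedure, provided that the weight is small or follows the doubling rule. Independent cost perturbations produce that situation with high probability. Over the arc-time-indexed network, they can be generated with one dynamic programming pass and a few sampled paths per iteration.

The bounds are polynomial in $R/\sigma$, or in $R/\varepsilon$ for unperturbed scheduling instances, rather than in the binary input length. They do not account for the removal of columns or the fixing of arcs, and no computational experiments were performed. It remains open whether perturbing only the values $f_j(t)$, which leaves the path costs dependent, is enough for a polynomial bound.

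## References

1. Ataei, M.: Entropic column generation and Lehmer branch-and-price for bin packing problem. arXiv:2611.01251 (2026)
2. Bach, E., Black, A.E., Huiberts, S., Kafer, S.: Beyond smoothed analysis: analyzing the simplex method by the book. arXiv:2510.21613 (2025)
3. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**, 855–881 (2006)
4. Ben-Ameur, W., Neto, J.: Acceleration of cutting-plane and column generation algorithms: applications to network design. Networks **49**, 3–17 (2007)
5. Berden, S., Schutte, N., Lodi, A., Guns, T.: Predictive dual smoothing for column generation. arXiv:2609.34740 (2026)
6. Dadush, D., Huiberts, S.: A friendly smoothed analysis of the simplex method. arXiv:1711.05667 (2017)
7. Kelner, J.A., Spielman, D.A.: A randomized polynomial-time simplex algorithm for linear programming. In: Proceedings of the 38th STOC, pp. 51–60 (2006)
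8. Maddison, C.J.: A Poisson process model for Monte Carlo. arXiv:1602.05986 (2016)
9. Maddison, C.J., Tarlow, D., Minka, T.: A\* sampling. arXiv:1411.0030 (2014)
10. Miller, G.L., Peng, R., Vladu, A., Xu, S.C.: Improved parallel algorithms for spanners and hopsets. In: Proceedings of the 27th SPAA, pp. 192–201 (2015)
11. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
12. Oberst, M., Sontag, D.: Counterfactual off-policy evaluation with Gumbel-max structural causal models. arXiv:1905.05824 (2019)
13. Pessoa, A., Sadykov, R., Uchoa, E., Vanderbeck, F.: Automation and combination of linear-programming based stabilization techniques in column generation. INFORMS J. Comput. **30**, 339–360 (2018)
14. Pessoa, A., Uchoa, E., Poggi de Aragão, M., Rodrigues, R.: Exact algorithm over an arc-time-indexed formulation for parallel machine scheduling problems. Math. Prog. Comp. **2**, 259–290 (2010)
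15. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)
16. Vaidya, P.M.: A new algorithm for minimizing convex functions over convex sets. Math. Program. **73**, 291–341 (1996)
17. Wang, O., Khir, R.: Learning to control stabilization in column generation. arXiv:2604.23889 (2026)
18. Wentges, P.: Weighted Dantzig-Wolfe decomposition for linear mixed-integer programming. Int. Trans. Oper. Res. **4**, 151–162 (1997)
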